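# A Short Proof of the Estimation Rate in a Multiple-Index Model With a Symmetric Kernel

Claude

*Autonomous unpublished manuscript*

Xia (2008) fitted a regression with one linear index and $d$ nonlinear indices by alternating local linear least squares, and stated the rate $h^4+\log n/(nh^d)+n^{-1/2}$ for the index parameters. This article gives a short, self-contained proof for the same algorithm and every $d$. We use Xia's conditions, which force the covariates to be bounded, and two conventions that they leave unstated: the kernel is symmetric, and the link is nondegenerate on the region kept by the second trimming. Neither convention can simply be dropped. In suitable coordinates, one pass of the algorithm is a preconditioned score step, and a single uniform expansion of the score shows that it contracts the error. No rate is needed for the initial estimator, and the bandwidth may shrink to its final value at any speed.

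KEY WORDS: Alternating least squares; Chaining; Dimension reduction; Local linear smoother; Rate of convergence.

## 1. INTRODUCTION

Let a response $Y$ and a covariate $X\in\mathbb R^p$, with covariance matrix $\Sigma_0>0$, follow the multiple-index model
$$Y=M(X)+\varepsilon,\qquad M(x)=\gamma_0^\top x+G(B_0^\top x),\qquad E(\varepsilon|X)=0.$$
The link $G$ is unknown, $B_0$ is $p\times d$ with $1\le d<p$, and the parameters are normalized by $B_0^\top\Sigma_0B_0=I$ and $B_0^\top\Sigma_0\gamma_0=0$. For $\theta=(\gamma,B)$ put
$$\operatorname{err}(\theta)=|\gamma-\gamma_0|+\min_Q|B-B_0Q|,$$
where $Q$ is orthogonal and $|\cdot|$ is the Euclidean or Frobenius norm. The main theorem of Xia (2008, thm. 5.1) states that the estimator described below, with final bandwidth $h$, satisfies
$$\operatorname{err}(\hat\theta)=O_P\Big(h^4+\frac{\log n}{nh^d}+n^{-1/2}\Big).\tag{1}$$
The last term is misprinted there as $n^{1/2}$.

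We prove (1) for symmetric kernels, under Xia's conditions (C1)–(C6), with the rank condition (C4) imposed at both trimming stages. Section 4 shows that the statement is false if either provision is omitted. Condition (C1), as printed, implies that $X$ is bounded, and our proof uses this consequence.

The estimator extends the minimum average variance estimation (MAVE) of Xia, Tong, Li, and Zhu (2002). Analyses of such iterations usually improve the error in stages as the bandwidth shrinks; see Hristache, Juditsky, Polzehl, and Spokoiny (2001) and Xia (2007). Both Xia (2007) and Xia (2008) restrict the speed of shrinking, and Xia (2008, prop. 5.1) expands the full update by means of a generalized inverse. The proof of (1) is in a supplement that we were unable to consult, so our comparison is with these published accounts.

Three observations shorten the argument. First, the model says that $\nabla M$ takes values in the affine plane $\gamma_0+\operatorname{span}(B_0)$. In graph coordinates for this plane, rotations and normalization disappear. Second, the Gram matrix of the update need not be expanded, because a projection inequality bounds it on the side that contraction requires. Third, given the covariates, the score is exactly a quadratic polynomial in the errors, so one maximal inequality controls its fluctuation. Apart from textbook limit theorems, we quote only the inequalities of Bernstein and Bonami.

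Several ingredients are borrowed. The idea of proving that the iteration contracts is Xia's (2007, 2008). The small bias of a product of two residuals goes back to Robinson (1988) and Speckman (1988), and the local moment calculations are standard (Fan and Gijbels 1996). Eliminating a block of variables is classical in separable least squares (Ruhe and Wedin 1980). The maximal inequality uses methods described by de la Peña and Giné (1999), and the bias from diagonal terms is familiar for kernel functionals (Cattaneo and Jansson 2019). Pautrel and Portier (2026) write the MAVE gradient in the residual-times-slope form used here; their convergence results concern optimization with fixed weights. Xu, Jia, Chen, and Chen (2026) use an exchange of sums and a zero-diagonal quadratic form for a different single-index estimator.

## 2. INITIAL ESTIMATORS

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, and let $\bar X$ and $S_X$ be the sample mean and covariance matrix of the $X_i$. For a $p\times q$ matrix $B$, a kernel $K$ on $\mathbb R^q$, and a bandwidth $h$, write
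$$u_i=B^\top X_i,\quad v_{ij}=\frac{u_i-u_j}{h},\quad K_{ij}=\frac{K(v_{ij})}{nh^q},\quad \hat f_j=\sum_iK_{ij},\quad \rho_j=\rho(\hat f_j).$$
The trimming function $\rho$ is bounded and has a bounded second derivative, so it is Lipschitz. It vanishes up to a threshold $\omega_0>0$ and is positive beyond it. Call $j$ *active* if $\rho_j>0$, and call $\{i:K_{ij}>0\}$ its *window*. Define a local inner product and a trimmed average by
$$\langle y,y'\rangle_j=\hat f_j^{-1}\sum_iK_{ij}\,y_iy_i'^\top,\qquad \mathbb A\,c_j=n^{-1}\sum_{j\text{ active}}\rho_jc_j,$$
and let $\|\cdot\|_j$ be the local norm. Inside these brackets, $v$ stands for $(v_{ij})_i$ and a function $\phi$ for $(\phi(X_i))_i$.

Regress $y$ on $(1,u)$ in the $j$th inner product, and denote the slope by $D_jy$ and the residual by $R_jy$. Thus $R_j$ is an orthogonal projection that annihilates affine functions of $u$. It acts on vectors coordinatewise.

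To start the algorithm, take $q=p$, $B=S_X^{-1/2}$, and $h=h_0$, and set
$$\hat b_j=D_jY,\qquad \bar b=\mathbb A\hat b_j/\mathbb A1,\qquad \hat\Omega=\mathbb A(\hat b_j-\bar b)(\hat b_j-\bar b)^\top.$$
Let $\tilde B$ contain the $d$ leading orthonormal eigenvectors of $\hat\Omega$. The initial estimator is
$$\theta_{(1)}=\big(S_X^{-1/2}(I-\tilde B\tilde B^\top)\bar b,\ S_X^{-1/2}\tilde B\big).$$

## 3. REFINED ESTIMATORS

Now take $q=d$. On the original scale of $X$, one *pass* of Xia's algorithm maps $\theta=(\gamma,B)$ to $\theta^+$ as follows. All weights are computed at $B$.

*Step 1.* For each active $j$, choose $(\hat a_j,s_j)$ to minimize $\|Y-\gamma^\top(X-\bar X)-\hat a_j-s_j^\top B^\top(X-X_j)\|_j^2$.

*Step 2.* Choose $(\gamma',B')$ to minimize $\mathbb A\|Y-\gamma'^\top(X-\bar X)-\hat a_j-s_j^\top B'^\top(X-X_j)\|_j^2$.

*Step 3.* Set $B^+=B'(B'^\top S_XB')^{-1/2}$ and $\gamma^+=\gamma'-B^+B^{+\top}S_X\gamma'$.

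Starting from $\theta_{(1)}$, passes are repeated at each of the bandwidths $h_t=\max(c_nh_{t-1},\hbar_t)$, where $0<c_n<1$. Xia's additional trimming factor $1(|X_j|\le n)$ equals 1 for large $n$, because $X$ is bounded.

Choose $C_0$ with $(B_0,C_0)^\top\Sigma_0(B_0,C_0)=I_p$, and put $U=B_0^\top X$ and $V=C_0^\top X$. Write $\gamma-\gamma_0=B_0g_1+C_0g_2$ and $B=B_0B_1+C_0B_2$. When $B_1$ is invertible, define
$$J=\begin{pmatrix}1&0\\ g_1&B_1\end{pmatrix},\qquad T=(e,F)=(g_2,B_2)J^{-1}.$$
Thus $F=B_2B_1^{-1}$ and $e=g_2-Fg_1$. The matrix $T$ is the graph coordinate of the plane $\gamma+\operatorname{span}(B)$, and it vanishes at the true plane. Step 3 multiplies $(g_2,B_2)$ and $J$ on the right by the same matrix, so it does not change $T$.

Write the increment in Step 2 uniquely as
$$(\gamma'-\gamma,\ B'-B)=B(\alpha,A)+C_0\Gamma J,$$
and let $\hat z_j=J\binom{1}{s_j}$. The increment changes the $j$th fit by
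$$\psi_j=\alpha^\top(u-\bar u)+h\,v^\top As_j+(V-V_j)^\top\Gamma\hat z_j+(V_j-\bar V)^\top\Gamma\tbinom{1}{g_1},\tag{2}$$
where bars denote sample means. In particular, $R_j\psi_j=(R_jV)^\top\Gamma\hat z_j$. With a dot for the Frobenius inner product, the criterion of Step 2 is therefore
$$\mathbb A\|R_j(Y-\gamma^\top X)-\psi_j\|_j^2=\text{constant}-2\,\Phi\cdot\Gamma+\mathbb A\|\psi_j\|_j^2,$$
where
$$\Phi=\mathbb A\,\langle R_jV,\ Y-\gamma^\top X\rangle_j\,\hat z_j^\top$$
is the *score*. Define a symmetric operator $N$ by $\Gamma\cdot N\Gamma=\min_{\alpha,A}\mathbb A\|\psi_j\|_j^2$. Let primes refer to $(\gamma',B')$. Since $(g_2',B_2')=TJ'+\Gamma J$, a pass obeys the exact identities
$$N\Gamma=\Phi,\qquad J'=J+\begin{pmatrix}0\\ B_1(\alpha,A)\end{pmatrix},\qquad T^+=T+\Gamma JJ'^{-1},\tag{3}$$
provided that $J'$ is invertible.

## 4. ASYMPTOTICS

Throughout this section we assume Xia's conditions (C1)–(C6), the rank condition (C4′) for the second trimming, and the condition (C5′) that the kernel has mean zero. The Appendix states these conditions and contains the proofs.

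Let $\mathcal H_q=[c_0n^{-1/(q+4)},\,c_1n^{-1/(p+4)}]$, with fixed positive constants such that $h_0\in\mathcal H_p$ and all $h_t\in\mathcal H_d$. For the $d$-variate kernel put $\kappa=\int vK^2(v)\,dv$, and define
$$r(h)=h^4+h^2\Big(\frac{\log n}{nh^d}\Big)^{1/2}+n^{-1/2}+\frac{|\kappa|}{nh^{d+1}}.$$
A symmetric kernel satisfies (C5′) and has $\kappa=0$.

**Proposition 4.1** (Contraction of the error). Let $\eta_n\to0$ be any positive sequence. There are a fixed norm $\|\cdot\|$, a constant $\lambda<1$, and random variables $\xi_n=O_P(1)$ with the following property. With probability tending to 1, for all $\theta$ with $\operatorname{err}(\theta)\le\eta_n$ and all $h\in\mathcal H_d$, the pass is uniquely defined and
$$\|T^+\|\le\lambda\|T\|+\xi_n\,r(h).\tag{4}$$

**Theorem 4.1** (Rate of the estimators). Let $\hat\theta$ be an iterate whose last pass used bandwidth $h$. Suppose that either

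(a) the last $k\ge(\log n)/\{2\log(1/\lambda)\}$ passes all used $h$, or

(b) the last pass changed $(\gamma,BB^\top)$ by at most $n^{-1/2}$.

Then $\operatorname{err}(\hat\theta)=O_P\{r(h)\}$. The bound is uniform over such iterates, so it also holds for any limit of the algorithm. In particular, (1) holds if $K$ is symmetric, and more generally if $\kappa=0$ or $d\le2$.

*Remark 4.1.* For $\kappa=0$, $d\ge4$, and $h\asymp n^{-1/(d+4)}$, the theorem improves (1) by a factor $(\log n)^{1/2}$. Its proof allows any consistent starting value and any sequence of bandwidths in $\mathcal H_d$, including data-dependent ones.

Let $f_0$ be the density of $U$, and put
$$\rho_0=\rho(f_0(U)),\qquad \zeta=E\big[\rho_0f_0(U)^{-1}\{V-E(V|U)\}\varepsilon^2\big].$$

**Corollary 4.1** (Asymmetric kernels). Suppose that $d\ge3$, $\kappa\ne0$, $\zeta\ne0$, and $h\asymp n^{-1/(d+4)}$. For some $c>0$, with probability tending to 1, every pass of the algorithm at bandwidth $h$ satisfies
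$$\operatorname{err}(\theta)+\operatorname{err}(\theta^+)\ge cn^{-3/(d+4)}.$$
Hence the iterates cannot converge to an estimator that satisfies (1).

*Remark 4.2.* This situation occurs under (C1)–(C6). Let $X$ have density proportional to $(1-|x|^2/a^2)_+^3$, with $a$ chosen so that $\Sigma_0=I$. Take $G(u)=|u|^2$ and $\omega_0$ small. On the support, the conditional moments in (C1) and (C3) are polynomials in $u$ with coefficients smooth in $B$. Let $\varepsilon=\pm(a+V^{(1)})^{1/2}$ with an independent fair sign, where $V^{(1)}$ is the first coordinate of $V$. The first coordinate of $\zeta$ is then $E\{\rho_0f_0(U)^{-1}(V^{(1)})^2\}>0$. Finally, let $K(v)=\frac23K_0(v-w)+\frac13K_0(v+2w)$, where $K_0$ is a smooth symmetric density and the two translates have disjoint compact supports. This kernel has mean zero, and $\kappa=\frac29w\int K_0^2\ne0$.

*Remark 4.3.* Condition (C4) concerns trimming by the density of $X$, whereas Step 2 trims by the density of the indices. Adding a narrow spike to the preceding density allows (C4) to hold with $\sup f_0<\omega_0$. All weights in Step 2 then vanish with probability tending to 1, and the estimator is undefined. Condition (C4′) excludes this.

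## 5. CONCLUSION

For symmetric kernels, and with the rank condition at both trimming stages, the rate (1) follows from the identities (3), one expansion of the score, and a geometric series. We have not treated the limit distributions or the model selection results of Xia (2008). Unbounded designs, such as the Gaussian, violate (C1) and are not covered.

## APPENDIX: ASSUMPTIONS AND PROOFS

Xia's conditions are as follows.

(C1) The density $f$ of $X$ has bounded second derivatives on $\mathbb R^p$, and $E|X|^4<\infty$. For $B$ near $B_0$, both $E(X|B^\top X=u)$ and $w_B(u)=E(XX^\top|B^\top X=u)$ have bounded derivatives in $u$ and $B$.

(C2) $E|Y|^5<\infty$.

(C3) For $(\gamma,B)$ near $(\gamma_0,B_0)$, the function $E(Y-\gamma^\top X|B^\top X=u)$ has bounded fourth derivatives in $(u,\gamma,B)$. In particular, so does $G$.

(C4) The covariance matrix $M_0$ of $\nabla G(U)$ under the weight $\rho(\tilde f(X))$ is nonsingular. Here $\tilde f=(\det\Sigma_0)^{1/2}f$ is the density on the standardized scale, on which trimming is done.

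(C5) In dimensions $p$ and $d$, $K$ is a compactly supported density with bounded second derivatives.

(C6) $h_0\asymp n^{-1/(p+4)}$, and $\hbar_t\asymp n^{-1/(d+4)}$ uniformly in $t$.

We add the two conditions discussed in Section 4.

(C4′) Condition (C4) also holds with the weight $\rho_0$.

(C5′) $\int vK(v)\,dv=0$.

### Preliminaries

On the open set $\{B^\top x:f(x)>0\}$ we have $B^\top w_B(u)B=uu^\top$. By (C1), the left side has bounded derivatives, so this set is bounded. The columns of finitely many $B$ near $B_0$ span $\mathbb R^p$. Hence $X$ is bounded, and (C2) gives $E\varepsilon^4<\infty$.

Let $q\in\{d,p\}$, let $h\in\mathcal H_q$, and let $B$ range over a compact set of $p\times q$ matrices of rank $q$. Below, $\phi$ is any linear combination, with bounded coefficients, of $M$ and monomials of degree at most 2. Let $f_B$ be the density of $B^\top X$, and let $\phi_B(u)=E\{\phi(X)|B^\top X=u\}$. Completing $B$ by a locally fixed matrix $B_*$ gives
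$$(f_B\phi_B)(u)=|\det(B,B_*)|^{-1}\int(\phi f)\big\{(B,B_*)^{-\top}\tbinom uw\big\}\,dw.$$
Since $\phi f$ has compact support and bounded second derivatives, $f_B\phi_B$ and its gradient in $u$ are bounded and Lipschitz in $(u,B)$. The same follows for $\phi_B$ on $\{f_B\ge\omega_0/4\}$.

We also use an elementary rule.

(L) If $w$ is bounded and Lipschitz, and $\chi$ is bounded and Lipschitz on $\{w\ne0\}$, then $w\chi$, extended by zero, has Lipschitz constant at most $\sup|w|\operatorname{Lip}\chi+\sup|\chi|\operatorname{Lip}w$.

All order symbols are uniform in the indices, the parameters, and $h$. Thus $O_P(x)$ is at most $x$ times a single $O_P(1)$ variable, and likewise for $o_P(x)$. The letters $c$ and $C$ denote positive constants. Put
$$\Sigma_K=\int vv^\top K(v)\,dv,\qquad \delta=h^2+\{\log n/(nh^q)\}^{1/2}.$$
On $\mathcal H_q$ we have $1/(nh^q)=O(h^4)$ and $\delta=O(h^{3/2})$.

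**Lemma A.1** (Local fits). The following hold on an event that depends only on the covariates and has probability tending to 1. In (b)–(d), $j$ is active and $i$ is in its window.

(a) For every $i$, both $\hat f_i$ and $\sum_jK_{ij}$ equal $f_B(u_i)+O(h)$. For $q=d$, also $nh^d\sum_jK_{ij}^2v_{ij}=\kappa f_B(u_i)+O(h)$.

(b) $\langle v,\phi\rangle_j=O(h)$ and $\langle v,v\rangle_j=\Sigma_K+O(h)$. Moreover, $D_jy=h^{-1}\langle\ell,y\rangle_j$ with $\ell_{ij}=\Sigma_K^{-1}v_{ij}+O(h)$.

(c) $D_j\phi=\nabla\phi_B(u_j)+O(h^{1/2})$ and $(R_j\phi)_i=\phi(X_i)-\phi_B(u_j)+O(h)$. Also $\langle R_jV,V\rangle_j=\operatorname{var}(V|B^\top X=u_j)+O(h)$.

(d) $\langle R_jV,g(u)\rangle_j=O(h^2\delta)$, uniformly over functions $g$ whose derivatives of orders 2, 3, and 4 have a fixed bound near $u_j$.

*Proof.* For a fixed Lipschitz function $L$ with compact support,
$$\frac1{nh^q}\sum_iL\Big(\frac{u_i-u}h\Big)\phi(X_i)=\int L(v)(f_B\phi_B)(u+hv)\,dv+O(\delta)\tag{A.1}$$
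uniformly in $(u,B,h)$, with probability tending to 1. Indeed, the summands are bounded and have variance $O(h^q)$. By Bernstein's inequality, the failure probability at one point is below any prescribed power of $1/n$ if the constant in $O(\delta)$ is large. The sum and its mean vanish for $u$ outside a bounded set and are Lipschitz with constant $n^C$. A union bound over a grid of polynomial size therefore proves (A.1).

Taking $\phi=1$ and $L(v)=K(v)$, $K(-v)$, and $-vK^2(-v)$ gives (a). In particular, $f_B\ge\omega_0/2$ within distance $O(h)$ of an active $u_j$.

Let $P$ be a polynomial of degree at most 3 with bounded coefficients. Applying (A.1) to $K$ times monomials gives
$$\langle P(v),\phi\rangle_j=\phi_B(u_j)\int KP+O(h).\tag{A.2}$$
This proves (b), with $\ell_{ij}$ equal to the inverse local covariance matrix of $v$ applied to $v_{ij}-\langle v,1\rangle_j$.

Next put $\phi^*=\phi-\phi_B(u_j)-h\nabla\phi_B(u_j)^\top v$. Apply (A.1) to each of its three terms. The integrals combine into a Taylor remainder of $\phi_B$ of size $O(h^2)$, so
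$$\langle\phi^*,P(v)\rangle_j=O(\delta).$$
The local fit of $\phi^*$ on $(1,v)$ thus has coefficients $O(\delta)$. Together with (A.2), this gives (c).

Finally, on the window, $g(u)$ is an affine function plus $h^2P(v)+O(h^4)$ for some such $P$. By (b), $R_jP$ is again such a polynomial. Hence $\langle R_j\phi,P\rangle_j=\langle\phi^*,R_jP\rangle_j=O(\delta)$, which proves (d). ∎

**Lemma A.2** (Maximal inequality). Let $\tau$ range over a subset of a fixed ball in $\mathbb R^m$, and let
$$Z(\tau)=n^{-1}\sum_ia_i(\tau)\varepsilon_i+n^{-1}\sum_{i\ne k}b_{ik}(\tau)\varepsilon_i\varepsilon_k,$$
with coefficients that depend only on the covariates. Let $\mathbf c_i$ be the vector consisting of $a_i$ and all $b_{ik},b_{ki}$ with $k\ne i$. Then $\sup_\tau|Z(\tau)|=O_P(n^{-1/2})$ if, with probability tending to 1, one of the following holds for all $i$:

(i) $|\mathbf c_i|\le C$ and $|\mathbf c_i(\tau)-\mathbf c_i(\tau')|\le C|\tau-\tau'|^\beta$ for a fixed $\beta\in(0,1]$;

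(ii) $|\mathbf c_i|\le n^{-c}$ and $\mathbf c_i$ is Lipschitz with constant $n^C$.

*Proof.* Since $\min(2n^{-c},n^Cx)\le2x^\beta$ for $\beta=c/(c+C)$, (ii) implies (i).

Assume (i) and condition on the covariates. Let $\varepsilon'$ be a conditionally independent copy of the errors, and put $\varepsilon^*=\varepsilon-\varepsilon'$. As $Z$ is affine in each error separately, $Z(\tau;\varepsilon)=E\{Z(\tau;\varepsilon^*)|\varepsilon\}$. By Jensen's inequality and symmetry, it suffices to bound $E\sup|Z|$ with $\varepsilon_i$ replaced by $\pm\varepsilon_i^*$, using independent fair signs.

Condition also on $\varepsilon^*$, and let $\sigma_n^2=n^{-2}\sum_i(\varepsilon_i^{*2}+\varepsilon_i^{*4})$. Orthogonality of products of signs and the inequality $2x^2y^2\le x^4+y^4$ give
$$\|Z(\tau)\|_{L^2}\le C\sigma_n,\qquad \|Z(\tau)-Z(\tau')\|_{L^2}\le C\sigma_n|\tau-\tau'|^\beta.$$
Bonami's inequality states that $\|P\|_{L^s}\le(s-1)\|P\|_{L^2}$ for $s\ge2$ and any polynomial $P$ of degree at most 2 in independent fair signs (Bonami 1970; O'Donnell 2014, thm. 9.21). Take $s=2m/\beta$.

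Choose $2^{-l}$-nets with $O(2^{lm})$ points, and link each point to a nearest point of the preceding net. The largest increment over the links at level $l$ has expectation at most $C\sigma_n2^{lm/s-l\beta}=C\sigma_n2^{-l\beta/2}$. Summing over $l$ gives $E\sup|Z|\le C\sigma_n$. Finally, $E\sigma_n=O(n^{-1/2})$. ∎

We apply the lemma entrywise, with $\tau=(B,h)$ or $(\theta,h)$. The Lipschitz requirement in (ii) holds for every sample coefficient below. Each is a sum over $j$ of $\rho_j$ times a product of powers of $h^{-1}$, kernel weights, smooth functions of the parameters, $\hat f_j^{-1}$, and entries of the inverse local covariance matrix of $v$. The inverses are bounded where $\rho_j>0$, so (L) gives a constant $n^C$.

Our quadratic coefficients have the form $b_{ik}=h^{-1}\sum_j\rho_jK_{ij}K_{kj}\,O(1)$. By Lemma A.1(a), $|b_{ik}|\le C/(nh^{q+1})$ and $\sum_k(|b_{ik}|+|b_{ki}|)\le C/h$. Hence $|\mathbf c_i|^2\le C/(nh^{q+2})\le Ch^2$, and (ii) gives
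$$n^{-1}\sum_{i,k}b_{ik}\varepsilon_i\varepsilon_k=n^{-1}\sum_ib_{ii}\varepsilon_i^2+O_P(n^{-1/2}).\tag{A.3}$$
By Lemma A.1(b), $h\,\mathbb A|D_j\varepsilon|^2$ is such a form. Therefore
$$\mathbb A|D_j\varepsilon|^2=O_P\{(nh^{q+2})^{-1}+n^{-1/2}h^{-1}\}=o_P(1).\tag{A.4}$$

**Lemma A.3** (Initial estimators). $\operatorname{err}(\theta_{(1)})=o_P(1)$.

*Proof.* Use Lemma A.1(a), (c) and (A.4) with $q=p$ and $B=S_X^{-1/2}$. They give
$$\max_j|\rho_j-\rho(\tilde f(X_j))|=o_P(1),\qquad \mathbb A\big|\hat b_j-\Sigma_0^{1/2}\{\gamma_0+B_0\nabla G(U_j)\}\big|^2=o_P(1).$$
By the law of large numbers, $\hat\Omega$ tends in probability to a positive multiple of $\Sigma_0^{1/2}B_0M_0B_0^\top\Sigma_0^{1/2}$, and $\bar b$ tends to a point of $\Sigma_0^{1/2}\{\gamma_0+\operatorname{span}(B_0)\}$. By (C4), $\tilde B\tilde B^\top$ tends to the projection onto $\operatorname{span}(\Sigma_0^{1/2}B_0)$. This space is orthogonal to $\Sigma_0^{1/2}\gamma_0$, and the claim follows. ∎

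From now on, $q=d$ and $\operatorname{err}(\theta)\le\eta_n\to0$. Then $J=\operatorname{diag}(1,Q)+O(\eta_n)$ for an orthogonal $Q$, and $|T|\le C\operatorname{err}(\theta)$. Put $z=\binom1{\nabla G(U)}$, with sample values $z_j$, and define the operators
$$W\Gamma=E\{\rho_0\operatorname{var}(V|U)\,\Gamma zz^\top\},\qquad \hat W\Gamma=\mathbb A\,\langle R_jV,V\rangle_j\,\Gamma\hat z_j\hat z_j^\top.$$
We have $\operatorname{var}(V|U)>0$ because $V$ has a conditional density, and $E(\rho_0zz^\top)>0$ by (C4′). Hence $W$ is positive definite.

**Lemma A.4** (Score). We have $\mathbb A|\hat z_j-z_j|^2=o_P(1)$, $\hat W=W+o_P(1)$, and
$$\Phi=-WT+o_P(|T|)+O_P(h^2\delta+n^{-1/2})+\frac{\zeta+o_P(1)}{nh^{d+1}}\big(0,\ \kappa^\top\Sigma_K^{-1}B_1^\top\big).\tag{A.5}$$

*Proof.* Let $M^\gamma(x)=M(x)-\gamma^\top x$. Then
$$Y-\gamma^\top X=M^\gamma+\varepsilon,\qquad \hat z_j=z_j^\circ+\tbinom0{B_1D_j\varepsilon},\qquad z_j^\circ=J\tbinom1{D_jM^\gamma}.$$
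With $u=B^\top x$, define
$$z_\theta(x)=J\tbinom1{\nabla M^\gamma_B(u)},\qquad \nu_\theta(x)=\rho(f_B(u))\{C_0^\top x-E(V|B^\top X=u)\}.$$
At $\theta=(\gamma_0,B_0Q)$ and $x=X$, these equal $z$ and $\rho_0\{V-E(V|U)\}$, whatever $Q$ is. Lemma A.1 and Lipschitz continuity in $\theta$ therefore give $z_j^\circ=z_j+o(1)$ for active $j$. For all $j$, they give
$$\rho_j=\rho(f_0(U_j))+o(1),\qquad \rho_j\langle R_jV,V\rangle_j=\rho(f_0(U_j))\operatorname{var}(V|U=U_j)+o(1).$$
The first two claims now follow from (A.4) and the law of large numbers. For (A.5), split $\Phi$ by its degree in the errors.

*Terms containing $M^\gamma$.* Put $\tilde U_i=U_i+F^\top V_i=B_1^{-\top}u_i$. In the window of $j$, both $U_i$ and $\tilde U_i$ are within $O(h+|T|)$ of $U_j$. By the mean value theorem,
$$M^\gamma(X_i)=G(U_i)-g_1^\top\tilde U_i-e^\top V_i=\{G(\tilde U_i)-g_1^\top\tilde U_i\}-V_i^\top Tz_j+o(|T|).$$
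The term in braces is a smooth function of $u_i$, so Lemma A.1(d) applies to it. The Cauchy–Schwarz inequality and the first claim then give
$$\mathbb A\langle R_jV,M^\gamma\rangle_j\hat z_j^\top=-WT+o_P(|T|)+O_P(h^2\delta).$$

*The remaining linear term.* Exchanging the sums gives $\mathbb A\langle R_jV,\varepsilon\rangle_jz_j^{\circ\top}=n^{-1}\sum_ia_i\varepsilon_i$, where
$$a_i=\sum_jK_{ij}\,\rho_j\hat f_j^{-1}(R_jV)_i\,z_j^{\circ\top}.$$
Whenever $K_{ij}>0$, Lemma A.1 gives
$$\rho_j\hat f_j^{-l}(R_jV)_i=f_B(u_i)^{-l}\nu_\theta(X_i)+O(h),\qquad l=1,2.\tag{A.6}$$
Products with a zero trimming factor are read as zero. Thus (A.6) includes inactive $j$, for which $\rho(f_B(u_i))=O(h)$. For active $j$, we also have $z_j^\circ=z_\theta(X_i)+O(h^{1/2})$. Summing over $j$ by Lemma A.1(a),
$$a_i=\nu_\theta(X_i)z_\theta(X_i)^\top+O(h^{1/2}).$$
By (L), the leading term is bounded and Lipschitz in $\theta$, so Lemma A.2(i) applies to it. Lemma A.2(ii) applies to the remainder. The linear term is therefore $O_P(n^{-1/2})$.

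*The quadratic term.* This is $n^{-1}\sum_{i,k}b_{ik}\varepsilon_i\varepsilon_k$, where
$$b_{ik}=h^{-1}\sum_jK_{ij}K_{kj}\,\rho_j\hat f_j^{-2}(R_jV)_i\,(0,\ \ell_{kj}^\top B_1^\top).$$
By (A.3), only the diagonal remains to be evaluated. By (A.6) and Lemma A.1(a), (b),
$$nh^{d+1}b_{ii}=f_B(u_i)^{-1}\nu_\theta(X_i)\,(0,\ \kappa^\top\Sigma_K^{-1}B_1^\top)+O(h).$$
The remainder contributes $O_P\{1/(nh^d)\}=O_P(h^2\delta)$. Lipschitz continuity in $\theta$ and the law of large numbers give $n^{-1}\sum_i\varepsilon_i^2\nu_\theta(X_i)/f_B(u_i)=\zeta+o_P(1)$. This proves (A.5). ∎

### Proof of Proposition 4.1

The bounds below hold with probability tending to 1. Since $R_j$ is an orthogonal projection,
$$\mathbb A\|\psi_j\|_j^2\ge\mathbb A\|R_j\psi_j\|_j^2=\Gamma\cdot\hat W\Gamma.$$
For an upper bound on $N$, take $\alpha=0$ and $A=0$ in (2) and use $\mathbb A|\hat z_j|^2\le C$. Thus
$$\hat W\le N\le CI.\tag{A.7}$$
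In particular, $N^{-1}$ is bounded, and $\Gamma=N^{-1}\Phi=o_P(1)$ by (A.5).

The normal equations for $\alpha$ and $A$ are $\mathbb A\langle u-\bar u,\psi_j\rangle_j=0$ and $\mathbb A\langle v,\psi_j\rangle_js_j^\top=0$. Divide the second by $h$, and recall that $\langle v,1\rangle_j$ and $\langle v,X\rangle_j$ are $O(h)$. By (2),
$$\mathbb A\langle u-\bar u,u-\bar u\rangle_j\,\alpha=O(h|A|+|\Gamma|),\qquad \mathbb A\langle v,v\rangle_jAs_js_j^\top=O(|\alpha|+|\Gamma|).$$
Up to conjugation by $Q$ and an $o_P(1)$ error, the matrices $\mathbb A\langle u-\bar u,u-\bar u\rangle_j$ and $\mathbb As_js_j^\top$ equal
$$E\{\rho_0(U-EU)(U-EU)^\top\}\quad\text{and}\quad E\{\rho_0\nabla G(U)\nabla G(U)^\top\}.$$
Both are positive definite, because $U$ has a density and (C4′) holds. Also $\langle v,v\rangle_j\ge cI$. Hence $|\alpha|\le C(h|A|+|\Gamma|)$ and $|A|\le C(|\alpha|+|\Gamma|)$, so that
$$|\alpha|+|A|\le C|\Gamma|.$$
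Applied with $\Gamma=0$, this shows that $(\alpha,A)$ is unique. Applied to the actual increment, it gives $J'=J+o_P(1)$. The pass is thus uniquely defined, and (3) and (A.5) yield
$$T^+=(I-N^{-1}W)T+o_P(|T|)+O_P\{r(h)\}.$$

Take $\|T\|^2=T\cdot WT$. The operator $N^{-1}W$ is self-adjoint for the corresponding inner product. By (A.7) and $\hat W=W+o_P(1)$, its eigenvalues lie in $[c,1+o_P(1)]$ for some $c\in(0,1)$. Hence $\|I-N^{-1}W\|\le1-c$, and (4) holds with $\lambda=1-c/2$. ∎

### Proof of Theorem 4.1

Every iterate satisfies $B^\top S_XB=I$ and $B^\top S_X\gamma=0$. Put $B_F=B_0+C_0F$, so that $B=B_FB_1$ and $\gamma=\gamma_0+B_Fg_1+C_0e$. The two constraints give
$$B_1^\top(B_F^\top S_XB_F)B_1=I,\qquad g_1=-(B_F^\top S_XB_F)^{-1}B_F^\top S_X(\gamma_0+C_0e).$$
Suppose that $\Delta=|T|+|S_X-\Sigma_0|$ is small. Then $B_F^\top S_XB_F=I+O(\Delta)$ and $g_1=O(\Delta)$. By polar decomposition, $B_1$ is within $O(\Delta)$ of an orthogonal matrix. Therefore
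$$\operatorname{err}(\theta)\le C\Delta=C|T|+O_P(n^{-1/2}).\tag{A.8}$$

Let $\bar r=\sup_{h\in\mathcal H_d}r(h)$, which tends to 0. By Lemma A.3, we can choose $\eta_n\to0$ so slowly that $\operatorname{err}(\theta_{(1)})+\bar r=o_P(\eta_n)$. Induction with (4) and (A.8) shows that, with probability tending to 1, all iterates satisfy
$$\|T\|\le\max\{\|T_{(1)}\|,\ \xi_n\bar r/(1-\lambda)\}=o_P(\eta_n)\quad\text{and}\quad\operatorname{err}(\theta)\le\eta_n.$$
These inequalities persist at limits of inner loops. Thus (4) applies to every pass.

In case (a), summing a geometric series gives
$$\|\hat T\|\le C\lambda^k+\xi_nr(h)/(1-\lambda),\qquad \lambda^k\le n^{-1/2}.$$

In case (b), note that $T$ is a Lipschitz function of $(\gamma,BB^\top)$, because $F=B_2B_1^\top(B_1B_1^\top)^{-1}$ and $e=g_2-Fg_1$. The last pass therefore has $\|T\|\le\|\hat T\|+Cn^{-1/2}$, and (4) gives
$$(1-\lambda)\|\hat T\|\le Cn^{-1/2}+\xi_nr(h).$$

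In both cases, (A.8) gives $\operatorname{err}(\hat\theta)=O_P\{r(h)\}$. To deduce (1), use $2h^2\{\log n/(nh^d)\}^{1/2}\le h^4+\log n/(nh^d)$. If $d\le2$, use also $1/(nh^{d+1})\le Cn^{-3/(d+4)}\le Cn^{-1/2}$. ∎

### Proof of Corollary 4.1

By the preceding proof, (A.5) applies to every pass. Its last term has exact order $n^{-3/(d+4)}$, which dominates $h^2\delta+n^{-1/2}$ when $d\ge3$. Hence $|\Phi|+C|T|\ge cn^{-3/(d+4)}$ with probability tending to 1. By (3) and (A.7), $|\Phi|\le C|\Gamma|\le C(|T|+|T^+|)$. Since $|T|\le C\operatorname{err}(\theta)$ at every iterate, the lower bound follows. The rate in (1) is $o(n^{-3/(d+4)})$ under these hypotheses. ∎

## REFERENCES

Bonami, A. (1970), "Étude des Coefficients de Fourier des Fonctions de $L^p(G)$," *Annales de l'Institut Fourier*, 20, 335–402.

Cattaneo, M. D., and Jansson, M. (2019), "Average Density Estimators: Efficiency and Bootstrap Consistency," arXiv:1904.09372.

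de la Peña, V. H., and Giné, E. (1999), *Decoupling: From Dependence to Independence*, New York: Springer.

Fan, J., and Gijbels, I. (1996), *Local Polynomial Modelling and Its Applications*, London: Chapman & Hall.

Hristache, M., Juditsky, A., Polzehl, J., and Spokoiny, V. (2001), "Structure Adaptive Approach for Dimension Reduction," *The Annals of Statistics*, 29, 1537–1566.

O'Donnell, R. (2014), *Analysis of Boolean Functions*, New York: Cambridge University Press.

Pautrel, T., and Portier, F. (2026), "Riemannian Stochastic Optimization for Sufficient Dimension Reduction," arXiv:2606.00413.

Robinson, P. M. (1988), "Root-N-Consistent Semiparametric Regression," *Econometrica*, 56, 931–954.

Ruhe, A., and Wedin, P.-Å. (1980), "Algorithms for Separable Nonlinear Least Squares Problems," *SIAM Review*, 22, 318–337.

Speckman, P. (1988), "Kernel Smoothing in Partial Linear Models," *Journal of the Royal Statistical Society*, Ser. B, 50, 413–436.

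Xia, Y. (2007), "A Constructive Approach to the Estimation of Dimension Reduction Directions," *The Annals of Statistics*, 35, 2654–2690.

——— (2008), "A Multiple-Index Model and Dimension Reduction," *Journal of the American Statistical Association*, 103, 1631–1640.

Xia, Y., Tong, H., Li, W. K., and Zhu, L. (2002), "An Adaptive Estimation of Dimension Reduction Space," *Journal of the Royal Statistical Society*, Ser. B, 64, 363–410.

Xu, J., Jia, Y., Chen, Y., and Chen, X. (2026), "Finite-Smoothing Efficiency and Inference in Single-Index Models," arXiv:2611.22384.
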